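# Minimax-Optimal Locally Private Sampling from Many Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy-utility trade-off of sampling under local differential privacy is known exactly for one client and a few special classes of distributions. We study the problem for $n$ clients and an arbitrary class. Each client holds a distribution, and an untrusted server must produce a sample from the population mixture. We show that the minimax error is governed by one explicit function of the class, evaluated at $m=e^\epsilon+\sqrt n\,(e^{\epsilon/2}-e^{-\epsilon/2})$. Thus $n$ clients with budget $\epsilon$ behave like one client with budget $\log m$. The converse covers fully interactive protocols, while our protocols are non-interactive. For finite spaces and bounded densities we determine the risk up to universal constants, and for Gaussian mixtures we determine its exponent in every dimension. Shared randomness is essential: without it, the non-interactive risk for bounded densities equals the one-client risk exactly, for every $n$ and every $f$-divergence.

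## I. Introduction

Under local differential privacy (LDP), clients randomize what they send, so the server need not be trusted. In applications to generative models, a client's data is often a whole distribution, such as a local dataset or a model fitted to it. *Private sampling* [2] asks for a sample that resembles this distribution while keeping the distribution private.

Park, Asoodeh and Lee [1] found the exact minimax privacy-utility trade-off (PUT) of this task for two classes: all distributions on $k$ symbols, and densities between two multiples of a reference density. On $k$ symbols, the optimal total variation error is $(k-1)/(e^\epsilon+k-1)$. Accurate sampling therefore requires a budget above $\log k$.

Two questions remain. First, a server that wants synthetic data usually has many clients, and it wants samples from their population. Can many clients compensate for a small budget? Second, most models do not have the form treated in [1]. This includes the Gaussian mixtures that motivate that paper. Which property of a model determines its PUT?

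We answer both questions. Our contributions are as follows.

- For **every class** of distributions, we bound the $n$-client risk above and below by the same function, the *heterogeneity profile* of the class. For $\epsilon\le1$, the bounds match at all accuracy levels up to logarithmic factors in $n$. The case $n=1$ gives an approximate characterization of the PUT of [1] for arbitrary classes.
- On $k$ symbols the risk is of order $\min\{1,k/m\}$, for all $n,k,\epsilon$. For densities bounded by $c$ times a reference, it is of order $\min\{1,c/m\}$. Interaction cannot improve these rates.
- Without shared randomness or interaction, the one-client mechanism of [1] for continuous spaces remains **exactly** optimal for every $n$ and every $f$-divergence.
- For Gaussian mixtures with means in a ball of radius $\rho$, the risk is $\exp(-(1+o(1))(\log n)^2/(32\rho^2))$, uniformly in the dimension.

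## II. Problem Formulation

### A. Notations and preliminaries

All spaces are standard Borel. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$ and $[k]=\{1,\dots,k\}$. Inequalities between measures hold setwise. The letter $C$ and the symbols $\asymp,\gtrsim$ refer to universal constants.

For convex $f$ with $f(1)=0$, $D_f$ is the $f$-divergence, and $D_f^{\mathrm B}(u\|v)$ is its value between Bernoulli laws. The squared Hellinger distance is $H^2=\int(\sqrt p-\sqrt q)^2$. We use the standard inequalities $H^2\le 2D_{\rm TV}$ and $H^2\le D_{\rm KL}\le\chi^2$. For $t\ge1$, the hockey-stick divergence is
$$\mathsf E_t(P\|Q)=\sup_A\{P(A)-tQ(A)\}=\int(p-tq)_+ .$$

### B. System model

A class $\tilde{\mathcal P}\subset\mathcal P(\mathcal X)$ is known to everyone. A **population** $\Pi$ is a finitely supported distribution on $\tilde{\mathcal P}$, and its mixture is $\bar P_\Pi=\mathbb E_{P\sim\Pi}P$. The clients hold $P_1,\dots,P_n$, drawn independently from an unknown $\Pi$.

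In a protocol, the server draws a public random seed and exchanges messages with the clients. The seed and the messages form the transcript $T$. The server then outputs $Y\in\mathcal X$, a randomized function of $T$. We write $\mathbf Q(\Pi)$ or $\mathbf Q(\cdot|\Pi)$ for the law of $Y$.

**Definition II.1.** A protocol is **$\epsilon$-LDP** if changing one client's input changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

This is the fully interactive model [15], in which a client may speak many times. A protocol is **non-interactive** if each client sends one message, depending only on its input, its own coins and the seed.

The minimax risk is
$$\mathcal R_n(\tilde{\mathcal P},\epsilon,f)=\inf_{\epsilon\text{-LDP protocols}}\ \sup_\Pi D_f(\bar P_\Pi\|\mathbf Q(\Pi)).$$
We omit $f$ when the loss is total variation. By joint convexity of $D_f$, the value $\mathcal R_1$ is exactly the PUT defined in [1].

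The protocol parameters enter our results through
$$m=m(n,\epsilon)=e^\epsilon+\sqrt n\,(e^{\epsilon/2}-e^{-\epsilon/2}).$$
Thus $m\asymp e^\epsilon$ for $n=1$, and $m\asymp1+\epsilon\sqrt n$ for $\epsilon\le1$. The class enters through the following function.

**Definition II.2.** The **heterogeneity profiles** of a population and of the class are
$$\Delta_\Pi(t)=\mathbb E_{P\sim\Pi}\,\mathsf E_t(P\|\bar P_\Pi),\qquad \Delta(t)=\sup_\Pi\Delta_\Pi(t).$$

To interpret this, draw $P\sim\Pi$ and $X\sim P$. Observing $X$ multiplies the probability of the true $P$ by $L=(dP/d\bar P_\Pi)(X)$, and $\Delta_\Pi(t)=\mathbb E(1-t/L)_+$. So the profile measures how often a raw sample narrows its source down to a $1/t$ fraction of the population.

### C. Related work

The closest work is [1]. Its extensions treat public data [3], local minimax risk [4] and multiple samples [5], [6]. All of them sample from the distribution of one client.

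With a trusted curator, Raskhodnikova et al. [7] determined the sample complexity of sampling on $[k]$, and Flemings et al. [8] sampled from ensembles of language models. Correlated sampling followed by private counting aggregates distributions that nearly coincide [10], or the mass that many of them share [9]. Our adaptive protocol pursues the same aim as [9]. We know of no earlier matching bounds for arbitrary classes.

Distributed simulation of one sample under communication constraints appears in [13]. Polynomial gains from shared randomness are known for LDP testing [14].

We use several known tools: unary encoding [17], rejection sampling from public candidates (see [18]), the product form of transcript likelihoods [15], [16], and the fact that noise leaves few influential coordinates [19]. The divergence $\mathsf E_t$ plays a related role in channel resolvability [23].

## III. Main Results

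### A. Optimal private sampling over finite space

**Theorem III.1.** For all $k\ge2$, $n\ge1$ and $\epsilon>0$,
$$\mathcal R_n(\mathcal P([k]),\epsilon)\asymp\min\{1,k/m\}.$$
The same holds for $H^2$, and for KL and $\chi^2$ when $m\ge k$. One non-interactive protocol, with no shared randomness, attains all these rates. It satisfies
$$\mathbf Q(\Pi)\ge\frac{\bar P_\Pi}{1+16k/m}\quad\text{for every }\Pi.\tag{1}$$

*Comparison with estimation.* For $\epsilon\le1$, estimating $\bar P_\Pi$ in total variation has risk of order $\min\{1,k/(\epsilon\sqrt n)\}$ [11], [12]. The converse therefore shows that producing a single sample is as hard as estimating the whole distribution. It uses only point masses, so it also applies when each client holds one record.

### B. Optimal private sampling over continuous space

Let $h$ be a probability density on $\mathbb R^d$, and let $0\le c_1<1<c_2$. Following [1], $\tilde{\mathcal P}_{c_1,c_2,h}$ consists of the distributions with densities between $c_1h$ and $c_2h$. Put
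$$a=\frac{1-c_1}{c_2-c_1},\qquad b^*=\frac{ae^\epsilon}{ae^\epsilon+1-a}.$$
When $c_2>c_1e^\epsilon$, it is proved in [1] that $b^*<c_2a$ and
$$\mathcal R_1(\tilde{\mathcal P}_{c_1,c_2,h},\epsilon,f)=D_f^{\mathrm B}(c_2a\,\|\,b^*).\tag{2}$$

**Theorem III.2.**

(a) For all $c\ge2$, $n\ge1$ and $\epsilon>0$,
$$\mathcal R_n(\tilde{\mathcal P}_{0,c,h},\epsilon)\asymp\min\{1,c/m\}.$$
The same holds for $H^2$, and for KL and $\chi^2$ when $m\ge Cc$. One non-interactive protocol attains all these rates.

(b) Let $c_2>c_1e^\epsilon$. Among non-interactive protocols whose seed takes at most countably many values, the minimax risk on $\tilde{\mathcal P}_{c_1,c_2,h}$ equals (2), for every $n$ and every $f$.

The seed in (a) is a list of points drawn from $h$. With this list the risk tends to zero as $n$ grows. With any discrete seed, additional clients give no improvement.

### C. Private sampling from an arbitrary class

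The following is our main theorem.

**Theorem III.3.** For every class $\tilde{\mathcal P}$, every $n\ge1$ and every $\epsilon>0$, the following hold.

(a) For every integer $r>12$,
$$\mathcal R_n(\tilde{\mathcal P},\epsilon)\ge(1-12/r)\,\Delta(3r^6m).$$

(b) For every $t\ge1$,
$$\mathcal R_n(\tilde{\mathcal P},\epsilon)\le\Delta(t)+Ct/m.$$

(c) If $\epsilon\le1$, $\beta\in(0,1)$ and $1\le t\le\epsilon\sqrt n/(C\log^3(2n/\beta))$, then
$$\mathcal R_n(\tilde{\mathcal P},\epsilon)\le4\Delta(t)+\beta.$$

Both upper bounds are attained by non-interactive protocols.

*Number of clients.* Let $\epsilon\le1$ and $t(\alpha)=\inf\{t\ge1:\Delta(t)\le\alpha\}$. By (a), error $\alpha$ requires $1+\epsilon\sqrt n\gtrsim t(2\alpha)$. By (c), $t(\alpha/8)^2/\epsilon^2$ clients suffice, up to logarithmic factors.

*Limiting risk.* Parts (a) and (b) give the exact limit $\lim_n\mathcal R_n=\lim_t\Delta(t)$. If the class contains infinitely many mutually singular distributions, then $\Delta\equiv1$. This extends the impossibility result of [1], in total variation, to any number of clients.

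*Equivalent budget.* The bounds (a) and (b) depend on $(n,\epsilon)$ only through $m$. Applying each of them to both $n$ clients and one client gives the following.

**Corollary III.4.** For every $\eta>0$ there is $C_\eta$, independent of the class, such that
$$\mathcal R_1(\tilde{\mathcal P},\log m+C_\eta)-\eta\ \le\ \mathcal R_n(\tilde{\mathcal P},\epsilon)\ \le\ \mathcal R_1(\tilde{\mathcal P},\log m-C_\eta)+\eta,$$
where the second inequality requires $\log m>C_\eta$.

For fixed $\epsilon$, a population of $n$ clients is thus worth a one-client budget of $\frac12\log n+O(1)$, whatever the class.

### D. Proof sketch of the theorems

Full proofs are in the appendices.

*Achievability part.* A minimax argument gives a reference $\mu$ such that every member of the class lies below $t\mu$, up to mass $\Delta(t)$. Rejection sampling from public candidates then reduces the problem to an alphabet of size about $t$.

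To remove the term $t/m$, the server estimates the mixture density at each candidate, at several clipping levels. One set of clients chooses the level, and an independent set supplies an unbiased weight. The chosen level makes this weight nonnegative with overwhelming probability, so the privacy noise causes almost no bias.

*Converse part.* The event that the output falls in one client's own region is rare, and a nearly undetectable change of population can multiply its probability by a large factor. We therefore compare three populations, in which one type of client has weight $0$, $u$ and $2u$.

For $u\lesssim1/m$, every output probability of an LDP protocol is nearly log-convex in this weight. An accurate sampler would give that type's region probabilities close to $0$, $u$ and $2u$, which is far from log-convex. Averaging over about $m$ types gives the bound.

For Theorem III.2(b), each message is informative about only boundedly many cells of a fine partition. Outside a negligible set of cells, two clients almost never report on the same cell.

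## IV. Discussions on the Proposed Protocols

### A. Adaptation to the population

The protocol behind Theorem III.3(c) needs only a crude reference. Its error is determined by the actual population.

**Proposition IV.1.** Let $\mu\in\mathcal P(\mathcal X)$, $c\ge1$, $\epsilon\le1$, $\beta\in(0,1)$ and $1\le t\le\epsilon\sqrt n/(C\log^3(2nc/\beta))$. There is a non-interactive $\epsilon$-LDP protocol such that, for every population on $\mathcal P(\mathcal X)$,
$$D_{\rm TV}(\bar P_\Pi,\mathbf Q(\Pi))\le2\Delta_\Pi(t)+2\,\mathbb E_{P\sim\Pi}\mathsf E_c(P\|\mu)+\beta.$$

Hence one protocol is nearly minimax for all subclasses of $\{P:P\le c\mu\}$ at once. For example, on $[k]$, populations with $P\le t\bar P_\Pi$ need only $t^2/\epsilon^2$ clients, up to factors polylogarithmic in $nk/\beta$.

### B. Comparison with a trusted curator

Suppose that a curator sees $P_1,\dots,P_n$, and only the output $Y$ must be $\epsilon$-differentially private.

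**Proposition IV.2.** In this model, Theorem III.3(a),(b) and Corollary III.4 hold with $m=1+n(e^\epsilon-1)$.

Trust therefore raises the equivalent budget from $\frac12\log n$ to $\log n$, up to additive constants, for every class.

## V. Examples

### A. Gaussian mixtures

**Corollary V.1.** Let $\tilde{\mathcal P}$ consist of the finite mixtures of $\mathcal N(\theta,I_d)$ with $\|\theta\|\le\rho$. For fixed $\rho>0$ and $\epsilon\le1$, uniformly in $d$,
$$\mathcal R_n(\tilde{\mathcal P},\epsilon)=\exp\Big(-(1+o(1))\frac{(\log n)^2}{32\rho^2}\Big).$$

*Proof.* Let $\Phi$ be the standard normal distribution function. For components at distance $D\le2\rho$, the log-likelihood ratio has law $\mathcal N(D^2/2,D^2)$. Joint convexity of $\mathsf E_t$ gives $\Delta(t)\le\Phi(\rho-\frac{\log t}{2\rho})$.

Conversely, take components $P,P'$ at distance $2\rho$, with weights $\frac1{2t}$ and $1-\frac1{2t}$. On $\{p\ge4tp'\}$ we have $p-t\bar p\ge p/4$. Hence $\Delta(t)\ge\frac1{8t}\Phi(\rho-\frac{\log4t}{2\rho})$.

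It follows that $\log\Delta(t)\sim-(\log t)^2/(8\rho^2)$. Apply Theorem III.3(a), and (c) with $\beta=\exp(-\log^3n)$. ∎

The approach in [1] encloses this model in a class $\tilde{\mathcal P}_{0,c,h}$, where $c$ grows with $d$. By Theorem III.2(a), the minimax rate of that larger class is only $n^{-1/2}$.

### B. Long sequences

**Corollary V.2.** Let $(V_\theta)$ be a channel with finite alphabets and Shannon capacity $\mathsf C$. Let $\tilde{\mathcal P}$ consist of all products $V_{\theta_1}\times\dots\times V_{\theta_d}$, fix $\epsilon$, and let $n=\lceil e^{dR}\rceil$ with $R>0$. As $d\to\infty$, the risk tends to $1$ if $R<2\mathsf C$ and to $0$ if $R>2\mathsf C$.

*Proof.* Draw the $\theta_j$ independently from a capacity-achieving input. Then $\frac1d\log L\to\mathsf C$ in probability, and Theorem III.3(a) gives the first claim.

The capacity-achieving output $\mu_1$ satisfies $D_{\rm KL}(V_\theta\|\mu_1)\le\mathsf C$ for all $\theta$ [25]. By Chebyshev's inequality, $\mathsf E_t(P\|\mu_1^d)\to0$ uniformly over the class when $t=e^{d(\mathsf C+\eta)}$ with $\eta>0$. Inequality (7) below gives the second claim. ∎

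## VI. Conclusion

The PUT of locally private sampling from a population is governed by its heterogeneity profile at the scale $m$. This holds for every class, and interaction changes the answer by at most the stated factors. Natural next questions are the exact constants in Theorem III.1, the necessary logarithmic factor in Theorem III.3(c), and the joint release of many samples. Appendix F lists the limitations of our results.

## Appendix A. Two Standard Facts about LDP Protocols

*Product form.* Restrict the inputs to a finite set. Grouping the conditional densities of the messages by sender, the transcript has a density
$$\prod_{i=1}^nW_i(T|P_i)$$
with respect to a measure that does not depend on the inputs. After discarding a set of transcripts that is null under all inputs, Definition II.1 gives
$$0<W_i(T|P)\le e^\epsilon W_i(T|P').$$
Under a population $\Pi$, the density is $\prod_i\mathbb E_{P\sim\Pi}W_i(T|P)$.

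*Unary encoding* [17]. Put $q=1/(e^\epsilon+1)$ and $g=\frac12-q$. A client selects at most one entry of a finite list and sends one independent bit per entry. The bit has mean $\frac12$ at the selected entry and mean $q$ elsewhere.

Relative to selecting nothing, the likelihood of any message lies in $[\frac1{2(1-q)},\frac1{2q}]$. The message is therefore $\epsilon$-LDP.

Suppose that $n$ independent clients each select entry $j$ with probability $v_j$. The number $N_j$ of ones at that entry is $\mathrm{Bin}(n,q+gv_j)$, so
$$\hat v_j=(N_j/n-q)/g\tag{3}$$
is unbiased for $v_j$.

## Appendix B. Proof of the Converse Part

### 1. A three-point inequality

**Lemma B.1.** Let $\Pi_*$, $\Pi_\circ$ and $\Pi_s=\Pi_0+su(\Pi_\circ-\Pi_*)$, $s=0,1,2$, be populations, with $u>0$. Suppose that $\Pi_0,\Pi_2\ge\eta\Pi_*$ and $\kappa:=2u/\eta\le1/m$. Then for every $\epsilon$-LDP protocol and every $\zeta\in(0,1]$,
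$$\mathbf Q(\Pi_1)\le2\zeta^{-2}\,\mathbf Q(\Pi_0)+2\zeta\,\mathbf Q(\Pi_2).$$

*Proof.* Fix a transcript and a client $i$. Let $w_s,w_*,w_\circ$ be the averages of $W_i(T|\cdot)$ under the corresponding populations. Then $w_2-w_0=2u(w_\circ-w_*)$. Also $e^{-\epsilon}w_*\le w_\circ\le e^\epsilon w_*$ and $\eta w_*\le\min\{w_0,w_2\}$. Hence
$$w_2/w_0\le1+v_+,\qquad w_0/w_2\le1+v_-,$$
where $v_+=\kappa(e^\epsilon-1)$ and $v_-=\kappa(1-e^{-\epsilon})$.

Thus $v=\log(w_2/w_0)$ lies in $[-v_-,v_+]$, which implies $v^2\le(v_+-v_-)v+v_+v_-$. Since $w_1=(w_0+w_2)/2$,
$$\log\frac{w_1}{w_0}=\frac v2+\log\cosh\frac v2\le\frac v2+\frac{v^2}8\le\theta v+\frac{v_+v_-}8,\qquad\theta=\frac12+\frac{v_+-v_-}8 .$$
The exponent $\theta$ does not depend on the client or the transcript. The condition $\kappa m\le1$ gives $\theta\in[\frac12,\frac58]$ and
$$nv_+v_-=\kappa^2n(e^{\epsilon/2}-e^{-\epsilon/2})^2\le1.$$

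Multiplying over clients, the transcript densities $\ell_s$ under $\Pi_s$ satisfy
$$\ell_1\le e^{1/8}\ell_0^{1-\theta}\ell_2^\theta .$$
If $\ell_0\le\zeta^3\ell_2$, the right side is at most $2\zeta\ell_2$. Otherwise it is at most $2\zeta^{-2}\ell_0$. Integrating against $\Pr(Y\in A\mid T)$ proves the lemma. ∎

### 2. Proof of Theorem III.3(a)

Fix a protocol with worst-case total variation error $\alpha$. Fix a population $\Pi$ with mixture $\bar P$, and set
$$l=\lceil2m\rceil,\qquad K=rl,\qquad u=\frac1{(r+4)l},\qquad t=r^6l\le3r^6m.$$

Choose densities $p=dP/d\bar P$ with $\mathbb E_\Pi\,p(y)=1$ for all $y$. Define
$$A_P=\{p>t\},\qquad D=\mathbb E_\Pi P(A_P),\qquad\varphi(y)=\Pi\{P:y\in A_P\}.$$
Then $D\ge\Delta_\Pi(t)$. Markov's inequality gives
$$\varphi\le1/t,\qquad\int\varphi\,d\bar P=\mathbb E_\Pi\bar P(A_P)\le D/t.$$

Draw $V_1,\dots,V_{K+l}$ independently from $\Pi$. For $s=0,1,2$, let $\Pi_s$ put weight $su$ on $V_1$, weight $u$ on each of $V_2,\dots,V_K$, and weight $2u$ on each of $V_{K+1},\dots,V_{K+l}$. The remaining weight is spread according to $\Pi$, and it is at least $1/(r+4)$. So Lemma B.1 applies with $\Pi_*=\Pi$, with $\Pi_\circ$ the point mass at $V_1$, and with $\kappa=2/l$.

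The sets $B_j=A_{V_j}\setminus\bigcup_{i\ne j}A_{V_i}$ are disjoint. Let $x_s=\mathbb E\,\mathbf Q(B_1|\Pi_s)$, with expectation over the $V_j$. We bound these three numbers.

*Weight $0$.* Here $V_1$ is independent of $\Pi_0$, and $\mathbb E\bar P_{\Pi_0}=\bar P$. Therefore
$$x_0\le\mathbb E\int\varphi\,d\mathbf Q(\Pi_0)\le(D+\alpha)/t.\tag{4}$$

*Weight $u$.* The indices $1,\dots,K$ play symmetric roles in $\Pi_1$. Since $\varphi\le1/t$, we have $\mathbb EV_1(B_1)\ge(1-\frac{K+l}t)D$. Accuracy on the set $B_1\cup\dots\cup B_K$ gives
$$Kx_1\ge Ku\Big(1-\frac{K+l}t\Big)D-\alpha\ge(1-5/r)D-\alpha.\tag{5}$$

*Weight $2u$.* The indices $1,K+1,\dots,K+l$ play symmetric roles in $\Pi_2$. Also $\mathbb E[\bar P_{\Pi_2}\mid V_1]=2uV_1+(1-2u)\bar P$. Accuracy on the union of the corresponding $l+1$ sets gives $x_2\le2uD+D/t+\alpha/(l+1)$. Hence
$$Kx_2\le3D+r\alpha.\tag{6}$$

Apply Lemma B.1 to $B_1$ with $\zeta=r^{-2}$, take expectations, and multiply by $K$:
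$$(1-5/r)D-\alpha\le\frac2r(D+\alpha)+\frac2{r^2}(3D+r\alpha)\le\frac{3D+4\alpha}r .$$
This gives $\alpha\ge(1-12/r)D$. Taking the supremum over $\Pi$ finishes the proof, because $\Delta$ is nonincreasing. ∎

### 3. The Hellinger version

Now let $\alpha$ be the worst-case value of $H^2$. For $0\le\psi\le1$ and $H^2(P,Q)\le\alpha$, the triangle inequality gives
$$\Big|\sqrt{\textstyle\int\psi\,dQ}-\sqrt{\textstyle\int\psi\,dP}\Big|\le\sqrt\alpha .$$
Consequently
$$\tfrac12\int\psi\,dP-\alpha\le\int\psi\,dQ\le2\int\psi\,dP+2\alpha.$$
So (4) and (6) hold with their right sides doubled, and (5) holds with $D$ halved. We obtain $\frac12(1-5/r)D-\alpha\le(6D+8\alpha)/r$. With $r=64$, the minimax $H^2$ risk is at least $\frac14\Delta(Cm)$.

## Appendix C. Proof of the Achievability Part

### 1. Finite space: proof of (1)

Each client first draws one symbol from its own distribution. These symbols are independent with law $v=\bar P_\Pi$. Put $m_0=m-e^\epsilon$.

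If $m_0\le e^\epsilon$, apply $k$-ary randomized response to the first client's symbol. The output law is at least $v/(1+(k-1)e^{-\epsilon})\ge v/(1+2k/m)$.

Suppose that $m_0>e^\epsilon$. Then $n>e^\epsilon$ and $m\le2m_0$. Use unary encoding and set $\sigma=4/m_0$. Direct substitution gives $q/(ng^2)\le8/m_0^2$ and $1/(ng)\le4/m_0$. Hence
$$\operatorname{Var}\hat v_j\le\frac{q+gv_j}{ng^2}\le\sigma(v_j+\sigma).$$
The server outputs $j$ with probability $w_j/W$, where $w_j=(\hat v_j+\sigma)_+$ and $W=\sum_jw_j$. If $W=0$, it outputs an arbitrary symbol, and we read $w_j/W$ as $0$.

For $z>0$ we have $(-x)_+\le(x-z)^2/(4z)$. Taking $x=\hat v_j+\sigma$ and $z=v_j+\sigma$ gives
$$v_j+\sigma\le\mathbb Ew_j\le v_j+\tfrac54\sigma.$$
Also $\operatorname{Var}w_j\le\operatorname{Var}\hat v_j\le\sigma\mathbb Ew_j$.

For $j\ne j'$, a client's two bits have covariance $-g^2v_jv_{j'}\le0$. Functions of a single bit are affine, so this pair is negatively associated. Independent unions of negatively associated families are negatively associated [20]. Since $w_j,w_{j'}$ are increasing functions of disjoint sets of bits, $\operatorname{Cov}(w_j,w_{j'})\le0$.

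It follows that $\mathbb E[w_jW]\le\mathbb Ew_j\,(\mathbb EW+\sigma)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{w_j}W\ge\frac{(\mathbb Ew_j)^2}{\mathbb E[w_jW]}\ge\frac{v_j}{1+\frac54k\sigma+\sigma}\ge\frac{v_j}{1+16k/m}.\qquad∎$$

### 2. Bounded densities

**Lemma C.1.** For $\mu\in\mathcal P(\mathcal X)$ and $c\ge1$, there is a non-interactive $\epsilon$-LDP protocol on $\{P:P\le c\mu\}$ with $\mathbf Q(\Pi)\ge(1-Cc/m)\bar P_\Pi$.

*Proof.* Suppose first that $n<e^\epsilon$, so $m\le2e^\epsilon$. One client uses the linear mechanism of [1], which samples from $\gamma P+(1-\gamma)\mu$ with $\gamma=\frac{e^\epsilon-1}{e^\epsilon+c-1}$. This law is at least $\frac{e^\epsilon}{e^\epsilon+c-1}P\ge(1-2c/m)P$.

Now let $n\ge e^\epsilon$, so $m\le2n$. Form disjoint groups of sizes $\lfloor n2^{-b}\rfloor$ for $b=1,2,\dots$. Each group receives its own public candidates $y_1,\dots,y_K$, drawn independently from $\mu$, where $K=\lceil c\rceil$.

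A client accepts each $y_j$ independently with probability $c^{-1}\frac{dP}{d\mu}(y_j)$. Its index $J$ is the first accepted position, or $0$ if there is none. With $\pi=(1-1/c)^K\le\frac12$,
$$\Pr(J=0)=\pi,\qquad\Pr(J\ne0,\ y_J\in A)=(1-\pi)\bar P_\Pi(A).$$

Given the candidates, the indices in a group are independent and identically distributed on $K+1\le3c$ symbols. Apply the finite-space protocol to them. It returns an index whose conditional law is at least $a_b$ times that of $J$, where
$$1-a_b\le48c\,2^{(b+1)/2}/m$$
for a nonempty group. Put $a_b=0$ for empty groups.

The server outputs the candidate chosen by the first group that returns a nonzero index, or an arbitrary point if none does. By independence of the groups,
$$\mathbf Q(\Pi)\ge\bar P_\Pi\sum_{b\ge1}(1-\pi)\pi^{b-1}a_1\cdots a_b\ge\bar P_\Pi\Big(1-\sum_{b\ge1}2^{1-b}(1-a_b)\Big).$$
Nonempty groups contribute at most $Cc/m$ to the last sum. Empty groups have $2^b>n$ and contribute at most $4/n\le8/m$. ∎

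### 3. Choosing the reference

**Lemma C.2.** For every class and every $t\ge1$, there is $\mu\in\mathcal P(\mathcal X)$ with $\mathsf E_t(P\|\mu)\le\Delta(t)$ for all $P\in\tilde{\mathcal P}$.

*Proof.* The finitely additive probabilities $\nu$ form a convex set that is compact under setwise convergence. The function $\mathbb E_\Pi\sup_A\{P(A)-t\nu(A)\}$ is convex and lower semicontinuous in $\nu$, and linear in $\Pi$. These are the hypotheses of Fan's minimax theorem [21].

For each $\Pi$, the choice $\nu=\bar P_\Pi$ makes this function at most $\Delta(t)$. Hence a single $\nu$ satisfies $P(A)-t\nu(A)\le\Delta(t)$ for all $P$ and $A$.

By [22], $\nu$ has a largest countably additive minorant $\nu_0$. The lattice infimum $P\wedge t\nu$ has total mass
$$\inf_A\{P(A^c)+t\nu(A)\}\ge1-\Delta(t).$$
It is countably additive because it lies below $P$. It therefore lies below $t\nu_0$. Any probability measure $\mu\ge\nu_0$ has the required property. ∎

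*Proof of Theorem III.3(b).* Given any $\mu$, each client replaces $P$ by a probability measure between $P\wedge t\mu$ and $t\mu$. This moves $P$ by at most $\mathsf E_t(P\|\mu)$ in total variation. Lemma C.1 gives
$$\mathcal R_n(\tilde{\mathcal P},\epsilon)\le\sup_{P\in\tilde{\mathcal P}}\mathsf E_t(P\|\mu)+Ct/m.\tag{7}$$
Now choose $\mu$ by Lemma C.2. ∎

### 4. Proof of Proposition IV.1 and Theorem III.3(c)

Let $p$ be the $\mu$-density of the absolutely continuous part of $P$, and let $\bar p=\mathbb E_\Pi p$. For a large universal constant $C_0$, set
$$\Lambda=\lceil C_0\log(2nc/\beta)\rceil,\qquad\lambda=\frac1{16\Lambda t},\qquad\tau_s=c2^{-s}\quad(0\le s<\Lambda).$$
We choose the constant in the proposition so that $t\le\epsilon\sqrt n/(10\Lambda)^3$.

*The protocol.* There are $8\Lambda^2$ independent trials, run in parallel. In each trial, every level $s$ has a test group and a weight group. All groups are disjoint and have size $n_0=\lfloor n/(16\Lambda^3)\rfloor$. A trial proceeds as follows.

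1. The seed contains independent Poisson processes $L_s$ with intensities $\Lambda\tau_s\mu$. Repeated points count as separate entries.
2. A client in either group of level $s$ selects an entry $y$ of $\bigcup_{s'\ge s}L_{s'}$ with probability $\min\{p(y)/\tau_s,1\}/(4\Lambda)$, and otherwise selects nothing. If these numbers sum to more than one, the client *overflows* and selects nothing. It then sends the unary encoding.
3. By (3), the server computes estimates $\hat v_s(y)$ from the test group and $\hat v'_s(y)$ from the weight group. It *keeps* $y\in L_s$ if $s$ is the first level with $\hat v_s(y)\ge\lambda/2$.
4. The trial returns a kept entry $y\in L_s$ with probability $\hat v_s'(y)/(2\Lambda)$, and otherwise returns nothing. It also returns nothing if these numbers are not all nonnegative or sum to more than one.

The server outputs the first returned point, or an arbitrary point if there is none. Each client sends at most one unary encoding, so the protocol is $\epsilon$-LDP.

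*Step 1: an ideal trial.* Define
$$a_s(y)=\mathbb E_\Pi\min\{p(y),\tau_s\},\qquad v_s(y)=\frac{a_s(y)}{4\Lambda\tau_s}.$$
Let $\pi_s(y)$ be the probability that $s$ is the first level to pass the test, when the test counts are independent with laws $\mathrm{Bin}(n_0,q+gv_{s'}(y))$. Define
$$\xi(dy)=\sum_s\pi_s(y)a_s(y)\,\mu(dy).$$
Since $\sum_s\pi_s\le1$ and $a_s\le\bar p$, we have $\xi\le\bar P_\Pi$.

For $\epsilon\le1$ we have $g\ge\epsilon/5$, so our parameters satisfy
$$n_0g^2\lambda^2/8\ge\Lambda.\tag{8}$$

We now bound the mass of $\xi$. Put $z(y)=\mathbb E_\Pi(p(y)-\min\{c,t\bar p(y)\})_+$. Suppose that $t\bar p\ge\tau_{\Lambda-1}$ and $z\le\bar p/2$ at $y$. Let $s^*$ be the last level with $\tau_{s^*}\ge\min\{c,t\bar p\}$. Then $\tau_{s^*}\le2t\bar p$ and $a_{s^*}\ge\bar p-z\ge\bar p/2$, so $v_{s^*}\ge\lambda$.

By (8) and Hoeffding's inequality, level $s^*$ passes with probability at least $1-e^{-\Lambda}$. Since $a_s$ decreases in $s$, we get $\sum_s\pi_sa_s\ge(1-e^{-\Lambda})(\bar p-z)$. Thus, at every $y$,
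$$\sum_s\pi_sa_s\ge(1-e^{-\Lambda})\bar p-2z-\tau_{\Lambda-1},$$
because the right side is negative in the excluded cases.

We have $z\le\mathbb E_\Pi(p-c)_++\mathbb E_\Pi(p-t\bar p)_+$, and $\mathsf E_c(P\|\mu)$ also includes the singular mass of $P$. Integrating gives
$$1-\xi(\mathcal X)\le2\Delta_\Pi(t)+2\,\mathbb E_\Pi\mathsf E_c(P\|\mu)+e^{-\Lambda}+c2^{1-\Lambda}.\tag{9}$$

*Step 2: an actual trial.* Let $\nu(A)$ be the probability that a trial returns a point of $A$. We claim that
$$|\nu(A)-\xi(A)/(8\Lambda)|\le\gamma:=C\Lambda^3c^2n\,e^{-\Lambda/3}.\tag{10}$$

Let $M$ be the total number of entries. It is Poisson with mean at most $2\Lambda c$. Given the lists, let $o_s$ be the $\Pi$-probability of overflow at level $s$.

For a fixed $P$, let $S$ be the sum of $\min\{p/\tau_s,1\}$ over $\bigcup_{s'\ge s}L_{s'}$. This union has intensity at most $2\Lambda\tau_s\mu$. Using $2^x-1\le x$ on $[0,1]$, we get $\mathbb E2^S\le e^{2\Lambda}$. Hence
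$$\mathbb Eo_s\le e^{2\Lambda}2^{-4\Lambda}\le e^{-2\Lambda/3}.$$

Condition on the lists. Both estimates at $(s,y)$ have the same mean $\tilde v_s(y)$, which satisfies
$$|\tilde v_s(y)-v_s(y)|\le o_s,\qquad\sum_{y\in L_s}\tilde v_s(y)\le1.$$
By (8), all estimates are within $\lambda/4$ of their means, except with probability at most $4\Lambda Me^{-\Lambda}$. On this good event, a kept entry has $\tilde v_s\ge\lambda/4$, and hence $0\le\hat v_s'\le2\tilde v_s$. The numbers in item 4 are then valid probabilities, and the trial returns a point of $A$ with probability
$$X(A)=\frac1{2\Lambda}\sum_s\sum_{y\in L_s\cap A}\mathbf 1\{y\text{ kept}\}\,\hat v_s'(y).$$
Since $|X(A)|\le M/g$ always,
$$|\nu(A)-\mathbb EX(A)|\le4\Lambda e^{-\Lambda}\,\mathbb E[M(1+M/g)].$$

Given the lists, the groups are independent. Each summand therefore has conditional mean $\tilde\pi_s(y)\tilde v_s(y)$, where $\tilde\pi_s(y)$ is the conditional probability of keeping $y$. Coupling the binomial counts gives $|\tilde\pi_s-\pi_s|\le n_0\sum_{s'}o_{s'}$. Replacing $\tilde\pi_s\tilde v_s$ by $\pi_sv_s$ thus changes $\mathbb EX(A)$ by at most
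$$(n_0+1)\,\mathbb E\Big[M\sum_so_s\Big]\le(n_0+1)\Lambda\,(\mathbb EM^2)^{1/2}e^{-\Lambda/3}.$$
After this replacement, averaging over the Poisson processes gives
$$\frac1{2\Lambda}\sum_s\Lambda\tau_s\int_A\pi_sv_s\,d\mu=\frac{\xi(A)}{8\Lambda}.$$
Since $\mathbb EM^2\le9\Lambda^2c^2$ and $1/g\le5\sqrt n$, the claim (10) follows.

*Step 3: combining the trials.* Replace every trial by one that returns points according to $\xi/(8\Lambda)$. By (10), this changes the output law by at most $8\Lambda^2\gamma$. The new output law is at least
$$\frac\xi{8\Lambda}\sum_{j=0}^{8\Lambda^2-1}\Big(1-\frac1{8\Lambda}\Big)^j\ge(1-e^{-\Lambda})\xi .$$
This measure also lies below $\bar P_\Pi$. Hence the error is at most $1-\xi(\mathcal X)+e^{-\Lambda}+8\Lambda^2\gamma$. By (9), Proposition IV.1 follows once $C_0$ is large enough.

For Theorem III.3(c), take $c=t\le n$ and choose $\mu$ by Lemma C.2. ∎

## Appendix D. Deduction of the Remaining Rates

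*Theorems III.1 and III.2(a).* If $Q\ge P/(1+x)$, then $D_{\rm TV}(P,Q)\le x$ and $\chi^2(P\|Q)\le x$. So (1) and Lemma C.1 give all the upper bounds.

For the lower bounds, suppose that the class contains $k\ge2$ mutually singular distributions. Give weight $1/(2t)$ to each of $\min\{k-1,\lceil t\rceil\}$ of them, and give the remaining weight to another one. This shows that
$$\Delta(t)\ge\tfrac14\min\{1,(k-1)/t\}.$$
The class $\mathcal P([k])$ contains $k$ such distributions, and $\tilde{\mathcal P}_{0,c,h}$ contains $\lfloor c\rfloor$. Appendix B gives the lower bounds for total variation and $H^2$, and hence for KL and $\chi^2$. ∎

*Proposition IV.2.* In Lemma B.1, the populations $\Pi_0$ and $\Pi_1$ are within total variation $u\le1/(2m)$. Change the law of one client at a time. By privacy, each change multiplies the probability of any output event by at most $1+u(e^\epsilon-1)$. Hence $\mathbf Q(\Pi_1)\le e^{1/2}\mathbf Q(\Pi_0)$. The conclusion of the lemma holds, and the converse proof is unchanged.

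For achievability on $\{P\le c\mu\}$, sample from
$$\frac\gamma n\sum_iP_i+(1-\gamma)\mu,\qquad\gamma=\frac{m-1}{m+c-1}.$$
This is the linear mechanism of [1] combined with subsampling [24]. One input changes the density by a factor of at most $1+\frac{\gamma c}{n(1-\gamma)}=e^\epsilon$, and the error is at most $1-\gamma\le c/m$. This replaces Lemma C.1 in (7). ∎

## Appendix E. Proof of Theorem III.2(b)

One client attains (2), so it remains to prove the lower bound. We first treat protocols with no seed.

*The populations.* Let $\mu$ have density $h$, and partition $\mathbb R^d$ into $N$ cells of equal $\mu$-measure. For $x\in\{0,1\}^N$, let $U_x$ be the union of the cells with $x_j=1$. Since $\mu$ is atomless, there is a set $G_x$ of measure $a$ that contains $U_x$ or is contained in it. Let $P_x$ have $\mu$-density $c_2$ on $G_x$ and $c_1$ elsewhere. Then $P_x\in\tilde{\mathcal P}_{c_1,c_2,h}$.

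Fix small $\eta,\kappa,\delta>0$. Draw $s\in\{0,1\}^N$ with independent $\mathrm{Bernoulli}(a)$ coordinates. Let $\Pi_s$ be the law of $P_x$, where $x$ is obtained from $s$ by resampling each coordinate independently with probability $\eta$.

*Each message has few influential cells.* Let $\omega_i$ be the law of client $i$'s message $T_i$ on input $\mu$. Let $W_i(T_i|P_x)$ be its density with respect to $\omega_i$ on input $P_x$. Given $s$, the messages are independent with densities
$$F_i(s)=\mathbb E[W_i(T_i|P_x)\mid s].$$
For fixed $T_i$, the function $F_i$ takes values in $[e^{-\epsilon},e^\epsilon]$, and any two of its values have ratio at most $e^\epsilon$.

Let $\mathbb E_j$ denote averaging over $s_j$. In the orthogonal expansion for the product Bernoulli measure, resampling multiplies the terms of degree $\ell$ by $(1-\eta)^\ell$ [19]. Therefore
$$\sum_j\mathbb E(F_i-\mathbb E_jF_i)^2\le e^{2\epsilon}\max_\ell\ell(1-\eta)^{2\ell}\le e^{2\epsilon}/\eta .$$
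The set $I_i=\{j:\mathbb E(F_i-\mathbb E_jF_i)^2>\kappa^2\}$ depends only on $T_i$. Its size is at most $J=e^{2\epsilon}/(\eta\kappa^2)$, which does not depend on $N$.

*One message cannot beat the one-client bound.* The posterior of $s$ has density proportional to $\prod_iF_i$ relative to the prior. Suppose that $j$ lies in at most one of the sets $I_i$. Replace $F_i$ by $\mathbb E_jF_i$ whenever $j\notin I_i$.

This changes the product by at most $ne^{n\epsilon}\kappa$ in $L^1$. As the product is at least $e^{-n\epsilon}$, the posterior moves by at most $ne^{2n\epsilon}\kappa$ in total variation. In the modified product, flipping $s_j$ changes the value by a factor of at most $e^\epsilon$. Hence
$$\Pr(s_j=1\mid T)\le b^*+ne^{2n\epsilon}\kappa.\tag{11}$$

*Two messages rarely share a cell.* Let $\mathcal H$ be the set of $j$ such that $\omega_i(j\in I_i)>\delta$ for some $i$. Then $|\mathcal H|\le nJ/\delta$. Under $\prod_i\omega_i$, the probability that some $j\notin\mathcal H$ lies in two of the sets $I_i$ is at most $n^2J\delta$. The true law of the transcript is at most $e^{n\epsilon}\prod_i\omega_i$.

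*The test set.* Let $A_s$ be the union of the cells $j\notin\mathcal H$ with $s_j=1$. Given $T$, the output is independent of $s$. So (11) yields
$$\mathbb E\,\mathbf Q(A_s|\Pi_s)\le b^*+ne^{2n\epsilon}\kappa+e^{n\epsilon}n^2J\delta .\tag{12}$$
On the other hand, $\mathbb E\mu(U_x\cap U_s)\ge a-\eta$ and $\mathbb E\mu(U_x\setminus G_x)\le N^{-1/2}$. Thus
$$\mathbb E\,\bar P_{\Pi_s}(A_s)\ge c_2\big(a-\eta-N^{-1/2}-|\mathcal H|/N\big).\tag{13}$$

Choose $\eta$ and $\kappa$ small, then $\delta$ small, and then $N$ large. The right sides of (12) and (13) approach $b^*$ and $c_2a$.

By data processing and joint convexity, the worst-case divergence is at least
$$D_f^{\mathrm B}\big(\mathbb E\bar P_{\Pi_s}(A_s)\,\big\|\,\mathbb E\mathbf Q(A_s|\Pi_s)\big).$$
On $\{u>v\}$, the function $D_f^{\mathrm B}(u\|v)$ is nondecreasing in $u$, nonincreasing in $v$, and lower semicontinuous. The worst-case divergence is therefore at least $D_f^{\mathrm B}(c_2a\|b^*)$.

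For a countably valued seed, fix finitely many seed values of total probability at least $1-\eta$. Apply the argument conditionally on each, and let $\mathcal H$ be the union of the resulting sets. Its size is still bounded independently of $N$, and (12) gains an additional term $\eta$. The same limit finishes the proof. ∎

## Appendix F. Limitations

Theorem III.2(b), the limiting risk and the exponents in Section V are exact. The other results hold up to constants, which we have not optimized. Theorem III.3(c) assumes $\epsilon\le1$ and loses logarithmic factors.

For general classes, the clients must evaluate densities, the reference in Lemma C.2 is not explicit, and message length grows with the density bound. Our results therefore concern statistical limits, and we make no claim of computational efficiency. We report no experiments.
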